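\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Lower bounds for sampled distributed average tracking with memoryless monotone edge couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continuous time, a shrinking boundary layer on every edge of a network gives asymptotically exact average tracking under bounded inputs, which a fixed linear coupling cannot do. This note shows that little of this advantage survives sampling. We consider memoryless edge couplings that are continuous, odd and nondecreasing, with arbitrary slopes, and bound the ultimate tracking error from below in the worst case over initial states and bounded inputs. For scalar integrators, time-invariant couplings and Euclidean norms, no such coupling improves on the best linear one by more than a factor logarithmic in the maximum degree. On a path of $N$ agents the factor is at most $2+O(N^{-2})$, and at most $1+O(N^{-2})$ when the error is averaged over the input bound. Under an eigenvalue condition and a growth condition, the lower bound extends to general linear dynamics and to shrinking boundary layers. For scalar integrators on a path, one extra state per agent reduces the error from order $N^2$ to order $N$.
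\end{abstract}

\section{Introduction}

Distributed average tracking asks each agent of a network to follow the mean of $N$ time-varying signals, of which it sees only one. Linear algorithms leave a worst-case error proportional to the size of the unknown inputs \cite{Kia}, and nonlinear couplings were introduced to remove it. Chen, Cao and Ren \cite{Chen} placed a signum function on every edge and tracked signals with bounded derivatives exactly. Zhao, Duan and Li \cite{Zhao} (see also \cite{ZhaoJ}) treated general linear dynamics and replaced the signum function by a boundary layer of exponentially decaying width, so that the control is continuous and the error still tends to zero. Later work related the gain needed by signum couplings to the sparsest cut \cite{Coraggio} and developed exact algorithms of higher order \cite{Aldana}.

These results concern continuous time. When relative states are sampled with period $\tau$, exactness is lost, but one may hope that a well-shaped nonlinearity keeps part of its advantage. A linear coupling cannot act strongly on the slow modes of the network without destabilizing the fast ones. Its error is therefore of order $\tau\kappa$ at best, where $\kappa$ is the least eigenratio of a weighted Laplacian. A saturating coupling escapes this argument, because an excessive slope only causes bounded chattering.

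The lower bounds known to us do not decide the question. Those of \cite{Bamieh} and \cite{Siami} concern linear networks, and those of \cite{Berenbrink} concern the balancing of a fixed set of indivisible tokens. The closest result is due to Olshevsky and Tsitsiklis \cite{OT}: memoryless averaging of constant values on a path takes time of order at least $N^2$, provided that the update is differentiable and converges to exact consensus. Their proof linearizes at consensus. It gives no information about an algorithm that is nonsmooth there, or that is unstable there and chatters.

This note proves a lower bound that allows both features. The couplings are memoryless, continuous, odd and nondecreasing, and are either time-invariant or convergent in time. They may differ from edge to edge and may be designed with full knowledge of the graph, the sampling period and the input bound. There are three contributions. First, the worst-case ultimate error is bounded from below on every connected graph, in the Euclidean and maximum norms. For integrators with time-invariant couplings nothing further is assumed. In general we need an eigenvalue condition and a growth condition, which the static algorithm of \cite{Zhao} satisfies for single-input signals and small $\tau$. Second, for scalar integrators in the Euclidean norm, a linear coupling matches the bound up to a factor logarithmic in the maximum degree. On paths, the error averaged over the input bound is determined with its sharp leading constant. Third, for scalar integrators, one extra state per agent replaces $\kappa$ by $\sqrt\kappa$, so the obstruction is the lack of memory.

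The proof constructs oscillations of period two whose centers are far from consensus. It uses the functional that Litman \cite{Litman} introduced for period-two orbits of gradient descent; see also \cite{Regis}, where stable orbits are related to its min-max critical points. The new steps are a global max-min construction along a ray of constant inputs, and a randomization inequality that bounds the critical values in terms of the graph alone.

\emph{Notations}: $\one$ is the all-ones vector, $M=I-\frac1N\one\one^T$, $\otimes$ is the Kronecker product, $\Ex$ is expectation, and $\partial$ is the subdifferential of a convex function. The Euclidean norm is $\|\cdot\|=\|\cdot\|_2$. For a vector $y$ with one block $y_i$ per agent, $\|y\|_\infty=\max_i\|y_i\|$. The subscript $\star$ stands for either $2$ or $\infty$.

\section{Preliminaries}

\subsection{Graph Theory}

Let $\mathcal G$ be a simple graph on $N\ge2$ nodes, with edge set $\mathcal E$, neighbor sets $\mathcal N_i$ and maximum degree $d$.

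\begin{assumption}\label{as:graph}
$\mathcal G$ is a connected undirected graph.
\end{assumption}

For an edge $e=(i,j)$, let $D_e$ be its incidence vector, so that $D_e^Tu=u_i-u_j$. For weights $\alpha_e\ge0$, put $L_\alpha=\sum_e\alpha_eD_eD_e^T$. Unit weights give the Laplacian $L$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Define
\[
\kappa_\alpha=\frac{\lambda_N(L_\alpha)}{\lambda_2(L_\alpha)},\qquad \kappa=\min_\alpha\kappa_\alpha .
\]

The lower bounds involve a related constant. A random vector $\eta\in\R^N$ is said to \emph{dominate} $u\in\R^N$ if $\Ex|\eta_i-\eta_j|\ge|u_i-u_j|$ on every edge. Let
\begin{equation}\label{gamma}
W(u)=\inf\{\Ex\|\eta\|^2:\ \eta\text{ dominates }u\},\qquad
\gamma=\inf_{u\perp\one,\ \|u\|=1}W(u).
\end{equation}
The function $W$ is homogeneous of degree two. If $\rho_i\ge0$ and $\eta_i=\pm\rho_i$ with independent fair signs, then $\Ex|\eta_i-\eta_j|=\max\{\rho_i,\rho_j\}$. Hence
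\begin{equation}\label{cover}
W(u)\le\sum_i\rho_i^2\quad\text{if }\ |u_i-u_j|\le\max\{\rho_i,\rho_j\}\text{ on every edge}.
\end{equation}

\begin{lemma}\label{lem:graph}
Under Assumption \ref{as:graph},
\begin{equation}\label{gk}
\frac1\kappa\le\gamma\le\min\Big\{\lambda_2,\ \frac{16\ln(2d)}{\kappa}\Big\}.
\end{equation}
If $\lambda_2(L_\alpha)$ has multiplicity $n_2$ for some weights with $\kappa_\alpha=\kappa$, then $\gamma\le\pi n_2/(2\kappa)$, and $\gamma\le n_2/\kappa$ when $\mathcal G$ is bipartite. For the path, $1/\gamma=\kappa=\cot^2\frac{\pi}{2N}$.
\end{lemma}

\textbf{Proof}: If $\eta$ dominates a unit vector $u\perp\one$, then
$\lambda_2(L_\alpha)\le u^TL_\alpha u\le\Ex\,\eta^TL_\alpha\eta\le\lambda_N(L_\alpha)\Ex\|\eta\|^2$.
Thus $\gamma\ge1/\kappa$. Assign each edge to one of its endpoints, and let $\rho_i(u)$ be the largest $|u_i-u_j|$ over the edges assigned to $i$, or zero if there are none. By (\ref{cover}), $W(u)\le\sum_i\rho_i(u)^2\le u^TLu$, so $\gamma\le\lambda_2$.

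Let $X$ and $Y$ range over the positive semidefinite matrices of trace one, with $X\one=0$. For all weights,
$\max_{X,Y}\mathrm{tr}[L_\alpha(Y-\kappa X)]=\lambda_N(L_\alpha)-\kappa\lambda_2(L_\alpha)\ge0$.
The minimax theorem, with $\alpha$ in the unit simplex, gives one pair $X,Y$ such that
\begin{equation}\label{dual}
\kappa D_e^TXD_e\le D_e^TYD_e\le\big(\sqrt{Y_{ii}}+\sqrt{Y_{jj}}\big)^2\quad\text{for all }e=(i,j).
\end{equation}
Let $u$ be a centered Gaussian vector with covariance $X$, and assign each edge to an endpoint with the larger diagonal entry of $Y$. The differences assigned to $i$ have variance at most $4Y_{ii}/\kappa$. A standard Gaussian $Z$ has $\Ex e^{Z^2/4}=\sqrt2$, so by Jensen's inequality the largest square among $d$ standard Gaussians has mean at most $4\ln(2d)$. Therefore $\Ex\rho_i(u)^2\le16\ln(2d)Y_{ii}/\kappa$. Taking expectations in $\gamma\|u\|^2\le\sum_i\rho_i(u)^2$ proves (\ref{gk}).

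If $\kappa_\alpha=\kappa$, then (\ref{dual}) gives $\mathrm{tr}(L_\alpha X)\le\lambda_2(L_\alpha)$, so the range of $X$ lies in the eigenspace of $\lambda_2(L_\alpha)$. A leading unit eigenvector $u$ of $X$ then satisfies $uu^T\le n_2X$. By (\ref{dual}), it is dominated by the centered Gaussian vector with covariance $\frac{\pi n_2}{2\kappa}Y$. If $\mathcal G$ is bipartite, it is also dominated by $\eta_i=\pm\sqrt{n_2Y_{ii}/\kappa}$, with opposite signs on the two sides.

On the path, unit weights give $\kappa\le\cot^2\frac\pi{2N}$. Moreover, $u_i=\cos\frac{(2i-1)\pi}{2N}$ is dominated by $\eta_i=(-1)^i\tan\frac\pi{2N}\sin\frac{(2i-1)\pi}{2N}$. Hence $\gamma\le\tan^2\frac\pi{2N}\le1/\kappa\le\gamma$. \hfill$\square$

\begin{remark}
This proof adapts known arguments for the fastest mixing Markov chain: the dual formulation of Roch \cite{Roch} and the Gaussian projection of \cite{LRV} and \cite{KLT}.
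\end{remark}

\section{Lower bounds for sampled tracking of reference signals with general linear dynamics}

As in \cite{Zhao}, the reference signals satisfy
\begin{equation}\label{ref}
\dot r_i(t)=Ar_i(t)+Bf_i(t),\qquad i=1,\dots,N,
\end{equation}
where $r_i\in\R^n$ and the unknown inputs $f_i\in\R^p$ are continuous. Throughout, $(A,B)$ is stabilizable, $B$ has full column rank, and $K=-C$ with $C=B^TP$, where $P>0$ solves
\begin{equation}\label{are}
PA+A^TP-PBB^TP+Q=0,\qquad Q>0 .
\end{equation}
By \emph{scalar integrators} we mean the case $A=0$, $B=C=1$.

Let $t_k=k\tau$. For $t_k\le t<t_{k+1}$, consider the edge-based algorithm
\begin{equation}\label{alg}
\dot s_i(t)=As_i(t)+B\sum_{j\in\mathcal N_i}g_{ij}^k\big[K(x_i(t_k)-x_j(t_k))\big],\qquad x_i=s_i+r_i,
\end{equation}
started at some instant $t_{k_0}$ with all $s_i=0$. Here $g^k_{ij}(\omega)=\phi_{ij}^k(\|\omega\|)\,\omega/\|\omega\|$ and $g_{ij}^k(0)=0$.

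\begin{assumption}\label{as:coupling}
The couplings $\phi^k_{ij}=\phi^k_{ji}:\R\to\R$ are continuous, odd and nondecreasing. As $k\to\infty$, they converge pointwise to finite functions $\phi_{ij}$, which may be discontinuous.
\end{assumption}

The static algorithm of \cite{Zhao} corresponds to
\begin{equation}\label{layer}
\phi_{ij}^k(y)=c_1y+\frac{c_2\,y}{|y|+\varepsilon e^{-\varphi t_k}},\qquad \phi_{ij}(y)=c_1y+c_2\,\mathrm{sgn}\,y .
\end{equation}
Fixed boundary layers, saturations, dead zones and signed fractional powers are also covered.

The coupling terms cancel in pairs, so $\sum_is_i\equiv0$. The tracking errors $\xi_i=x_i-\frac1N\sum_jr_j$ therefore satisfy $\xi=(M\otimes I)x$. With $F=(f_1^T,\dots,f_N^T)^T$, define
\begin{equation}\label{err}
E_\star(\sigma)=\sup\ \limsup_{t\to\infty}\|(I\otimes K)\xi(t)\|_\star,\qquad
\overline E_2(f_0)=\frac1{f_0}\int_0^{f_0}E_2(\sigma)\,d\sigma .
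\end{equation}
The supremum is over the starting instant, the initial reference states, and the continuous inputs with $\|F(t)\|_\star\le\sigma$. Thus $E_\star$ is a uniform ultimate bound, and it is nondecreasing. The input class of \cite{Zhao} is $\|F(t)\|_\infty\le f_0$. Lower bounds on $E_\star$ give lower bounds on $\xi$ after division by $\|K\|$.

Introduce the even convex functions
\[
G_{ij}(y)=\int_0^y\phi_{ij},\qquad \Phi(z)=\sum_{(i,j)\in\mathcal E}G_{ij}(z_i-z_j),\quad z\in\R^N,
\]
where each edge is counted once. Define $\Phi^k$ in the same way from $\phi^k_{ij}$, and let $\Gamma=\int_0^\tau e^{At}dt\,B$.

\begin{assumption}\label{as:sample}
\begin{enumerate}
\item $I+e^{A\tau}$ is nonsingular, and $\Theta=C(I+e^{A\tau})^{-1}\Gamma$ has a real eigenvalue $\theta>0$.
\item $\Psi(v):=\Phi(v)-\|v\|^2/(2\theta)$ tends to $-\infty$ as $\|v\|\to\infty$.
\end{enumerate}
\end{assumption}

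\begin{remark}
We have $\Theta=\frac\tau2B^TPB+O(\tau^2)$. Hence part 1) holds for small $\tau$ whenever $B^TPB$ has an eigenvalue of odd multiplicity, in particular when $p=1$. It holds for all $\tau$ when $A=0$, and $\theta=\tau/2$ for scalar integrators. Part 2) restricts only the growth at infinity. For (\ref{layer}) it reads $c_1\theta\lambda_N<1$, with no condition on $c_2$, $\varepsilon$ or $\varphi$.
\end{remark}

Let $\nu$ be a real unit eigenvector of $\Theta$ for $\theta$, and define $a\in\R^n$, $\ell\in\R^p$ and $\beta$ by
\begin{equation}\label{reg}
Aa+B\ell=0,\qquad Ca=\nu,\qquad\beta=\|\ell\| .
\end{equation}
This square linear system is nonsingular. Indeed, if $Aa+B\ell=0$ and $Ca=0$, then (\ref{are}) gives $a^TQa=2(Ca)^T\ell=0$, so $a=0$ and $\ell=0$. Thus $\beta$ is bounded independently of $\tau$ and $\mathcal G$, and $\beta=0$ when $A=0$.

Four lemmas prepare the main theorem. The first turns a static inclusion into a trajectory with a persistent error.

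\begin{lemma}\label{lem:orbit}
Let Assumptions \ref{as:graph}, \ref{as:coupling} and part 1) of Assumption \ref{as:sample} hold. Suppose that $u,v\perp\one$ and $m\in\R^N$ satisfy
\begin{equation}\label{incl}
m+v/\theta\in\partial\Phi(u+v),\qquad m-v/\theta\in\partial\Phi(u-v).
\end{equation}
Then $E_\star(\sigma)\ge\|u\|_\star$ for every $\sigma>\|m\|_\star+\beta\|u\|_\star$.
\end{lemma}

\textbf{Proof}: If $Cx_i(t_k)=z_i\nu$ for all $i$, then on $[t_k,t_{k+1})$ the closed loop is
\begin{equation}\label{line}
\dot x_i=Ax_i+B(f_i-q_i\nu),\qquad q=\nabla\Phi^k(z).
\end{equation}
Let $b=\theta^{-1}(I+e^{A\tau})^{-1}\Gamma\nu$. Then $Cb=\nu$, $e^{A\tau}b-\Gamma\nu/\theta=-b$ and $e^{A\tau}a+\Gamma\ell=a$. Put
\[
\bar f_i=m_i\nu+u_i\ell,\quad \bar x_i^k=u_ia+(-1)^kv_ib,\quad
\bar z^k=u+(-1)^kv,\quad \bar q^k=m+(-1)^kv/\theta .
\]
These satisfy
\begin{equation}\label{per}
C\bar x_i^k=\bar z_i^k\nu,\qquad \bar q^k\in\partial\Phi(\bar z^k),\qquad
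\bar x_i^{k+1}=e^{A\tau}\bar x_i^k+\Gamma(\bar f_i-\bar q_i^k\nu).
\end{equation}
For time-invariant couplings, $\Phi$ is differentiable and (\ref{per}) is already a trajectory under the constant inputs $\bar f_i$.

In general, let $z^k$ minimize $\Phi^k(z)+\frac12\|z-\bar z^k-\bar q^k\|^2$. Comparison with $z=0$ shows that $z^k$ is bounded. With $\Phi$ in place of $\Phi^k$ the minimizer is $\bar z^k$, and $\Phi^k\to\Phi$ uniformly on bounded sets by dominated convergence. Strong convexity gives $z^k-\bar z^k\to0$. For $q^k=\nabla\Phi^k(z^k)$, optimality gives $q^k-\bar q^k=\bar z^k-z^k\to0$.

Set $x_i^k=\bar x_i^k+(z_i^k-\bar z_i^k)B(CB)^{-1}\nu$, so that $Cx_i^k=z_i^k\nu$. By (\ref{per}), the defects
\[
x_i^{k+1}-e^{A\tau}x_i^k-\Gamma(\bar f_i-q_i^k\nu)
\]
tend to zero and lie in the controllable subspace of $(A,B)$. The map $f\mapsto\int_0^\tau e^{A(\tau-t)}Bf(t)dt$ sends the continuous functions vanishing at $0$ and $\tau$ onto that subspace, and so has a bounded linear right inverse. Use it to supply the defect on each sampling interval. This yields continuous inputs $f_i(t)\to\bar f_i$ for which $x_i(t_k)=x_i^k$ is a trajectory of (\ref{line}).

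Start at an instant after which $\|F(t)\|_\star\le\sigma$, with $r_i(t_{k_0})=x_i^{k_0}$. Since $(I\otimes C)\xi(t_k)=Mz^k\otimes\nu$, the ultimate error is at least $\max\{\|u+v\|_\star,\|u-v\|_\star\}\ge\|u\|_\star$. \hfill$\square$

\begin{remark}\label{rem:start}
For (\ref{layer}), one can take $k_0=0$ if all the matrices $e^{A\tau}-c_1\lambda_i\Gamma C$ are nonsingular, as they are for small $\tau$. Each step is then an invertible linear map plus a bounded continuous map, and is onto by Brouwer's theorem.
\end{remark}

Under Assumption \ref{as:sample}, let $\Psi^*=\max_v\Psi(v)$. The next lemma is the reason why the shape of the couplings does not matter.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:graph}--\ref{as:sample}, for all $u,v\in\R^N$,
\begin{equation}\label{key}
\frac{\Phi(u+v)+\Phi(u-v)}2-\frac{\|v\|^2}{2\theta}\le\Psi^*+\frac{W(u)}{2\theta}.
\end{equation}
If $\mathcal G$ is regular and bipartite and all the $\phi_{ij}$ coincide, then $W(u)$ may be replaced by $u^TLu/\lambda_N$.
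\end{lemma}

\textbf{Proof}: The contribution of the edge $(i,j)$ to $\Phi(u+v)+\Phi(u-v)$ is the value at $y=u_i-u_j$ of
\begin{equation}\label{edge}
y\mapsto G_{ij}(v_i-v_j+y)+G_{ij}(v_i-v_j-y).
\end{equation}
This function is even and convex, hence nondecreasing in $|y|$. Let $\eta$ dominate $u$, with $\Ex\|\eta\|^2<\infty$. Jensen's inequality on each edge, followed by the definition of $\Psi^*$, gives
\[
\Phi(u+v)+\Phi(u-v)\le\Ex[\Phi(v+\eta)+\Phi(v-\eta)]
\le2\Psi^*+\frac{\|v\|^2+\Ex\|\eta\|^2}{\theta}.
\]
This proves (\ref{key}).

In the regular bipartite case, $\lambda_N=2d$ and $|\mathcal E|=Nd/2$. Evaluating $\Psi$ at the vector equal to $\pm y/2$ on the two sides gives $G_{ij}(y)\le\Psi^*/|\mathcal E|+y^2/(2\theta\lambda_N)$. Hence $\Phi(z)\le\Psi^*+z^TLz/(2\theta\lambda_N)$ for all $z$. Apply this to $z=u\pm v$ and use $v^TLv\le\lambda_N\|v\|^2$. \hfill$\square$

\begin{lemma}\label{lem:maxmin}
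Under Assumptions \ref{as:graph}--\ref{as:sample}, fix $w\perp\one$ and $\delta>0$. For every $\sigma\ge0$ there are $u_\sigma,v_\sigma\perp\one$ that satisfy (\ref{incl}) with $m_\sigma=\sigma w-\delta u_\sigma$ and have the following properties.
\begin{enumerate}
\item $\|m_\sigma\|_2\le\sigma\|w\|_2$, and $\delta\|u_\sigma\|_\star\le\sigma\|w\|_\star$ in both norms.
\item If $H:[0,\bar\sigma]\to[0,\infty]$ is nondecreasing and $w^Tu_\sigma\le H(\sigma)$ on $[0,\bar\sigma]$, then for every nonzero $y\in\R^N$,
\begin{equation}\label{work}
\int_0^{\bar\sigma}H(\sigma)\,d\sigma\ge\frac{\bar\sigma^2(w^Ty)^2}{2\big(W(y)/\theta+\delta\|y\|^2\big)} .
\end{equation}
\end{enumerate}
The replacement of $W$ allowed in Lemma \ref{lem:key} is also allowed in (\ref{work}).
\end{lemma}

\textbf{Proof}: Consider
\begin{gather*}
J_\sigma(u,v)=\frac{\Phi(u+v)+\Phi(u-v)}2+\frac\delta2\|u\|^2-\sigma w^Tu,\\
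\psi_\sigma(v)=\min_uJ_\sigma(u,v),\qquad
\mu(\sigma)=\max_v\Big[\psi_\sigma(v)-\frac{\|v\|^2}{2\theta}\Big].
\end{gather*}
The function $J_\sigma$ is jointly convex, and strongly convex in $u$. Thus the inner minimizer is unique, and $\psi_\sigma$ is finite, convex and continuous. Since $\psi_\sigma(v)\le J_\sigma(0,v)=\Phi(v)$, Assumption \ref{as:sample} shows that the maximum is attained. Let $v_\sigma$ be a maximizer, and let $u_\sigma$ minimize $J_\sigma(\cdot,v_\sigma)$.

Take any $\zeta\in\partial\psi_\sigma(v_\sigma)$. The corresponding affine minorant touches $\psi_\sigma$ at $v_\sigma$, so $v_\sigma$ also maximizes $\zeta^Tv-\|v\|^2/(2\theta)$. Hence $\zeta=v_\sigma/\theta$. As $J_\sigma(u,v)\ge\psi_\sigma(v)$ with equality at $(u_\sigma,v_\sigma)$, we get $(0,v_\sigma/\theta)\in\partial J_\sigma(u_\sigma,v_\sigma)$. This means that there are $q^\pm\in\partial\Phi(u_\sigma\pm v_\sigma)$ with
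\[
\frac{q^++q^-}2=\sigma w-\delta u_\sigma=m_\sigma,\qquad \frac{q^+-q^-}2=\frac{v_\sigma}\theta ,
\]
which is (\ref{incl}). All subgradients of $\Phi$ are orthogonal to $\one$, and therefore so are $u_\sigma$ and $v_\sigma$.

Since $\Phi$ is even, $-q^-\in\partial\Phi(v_\sigma-u_\sigma)$. Monotonicity of $\partial\Phi$ gives $m_\sigma^Tu_\sigma\ge0$, so $\|m_\sigma\|^2+\delta^2\|u_\sigma\|^2\le\sigma^2\|w\|^2$. Next, clip the entries of $u_\sigma$ at $\pm\sigma\|w\|_\infty/\delta$. This increases none of the terms (\ref{edge}) and none of the terms $\frac\delta2u_i^2-\sigma w_iu_i$. By uniqueness it leaves $u_\sigma$ unchanged. This proves 1).

Strong convexity gives $J_\sigma(u,v_\sigma)\ge\psi_\sigma(v_\sigma)+\frac\delta2\|u-u_\sigma\|^2$. Using $v_\sigma$ as a candidate at the level $\sigma+\Delta$, we obtain
\[
\mu(\sigma+\Delta)\ge\mu(\sigma)-\Delta\,w^Tu_\sigma-\frac{\Delta^2\|w\|^2}{2\delta}.
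\]
Sum over a uniform partition of $[0,\bar\sigma]$ and let its mesh tend to zero. Since $H$ is nondecreasing,
\begin{equation}\label{drop}
\mu(0)-\mu(\bar\sigma)\le\int_0^{\bar\sigma}H(\sigma)\,d\sigma .
\end{equation}
The function $J_0(\cdot,v)$ is even and convex, so $\psi_0=\Phi$ and $\mu(0)=\Psi^*$. On the other hand, for every real $c$, Lemma \ref{lem:key} gives
\[
\mu(\bar\sigma)\le J_{\bar\sigma}(cy,v_{\bar\sigma})-\frac{\|v_{\bar\sigma}\|^2}{2\theta}
\le\Psi^*+\frac{c^2}2\Big(\frac{W(y)}\theta+\delta\|y\|^2\Big)-c\,\bar\sigma w^Ty .
\]
Minimize over $c$ and substitute into (\ref{drop}). The constant $\Psi^*$, the only term that depends on the couplings, cancels, and (\ref{work}) follows. \hfill$\square$

The last lemma shows that, for integrators, the growth condition excludes only algorithms with infinite error.

\begin{lemma}\label{lem:growth}
Under Assumptions \ref{as:graph} and \ref{as:coupling}, let $A=0$, let the couplings be time-invariant, and let $\theta$ be an eigenvalue of $\frac\tau2B^TPB$. If $E_\star(\sigma)<\infty$ for some $\sigma>0$, then Assumption \ref{as:sample} holds.
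\end{lemma}

\textbf{Proof}: Take inputs parallel to $\nu$ and $Cx_i(0)=z_i^0\nu$, with $z^0\perp\one$. Since $\tau CB\nu=2\theta\nu$, equation (\ref{line}) gives $Cx_i(t_k)=z_i^k\nu$, where $y^k=(-1)^kz^k$ satisfies
\[
y^{k+1}=y^k+2\theta\big[\nabla\Psi(y^k)-w^k\big].
\]
Here $(-1)^kw^k\otimes\nu$ is the mean of $F$ over $[t_k,t_{k+1}]$. Triangular pulses realize any sequence with $\|w^k\|\le\sigma/2$ by an admissible input. Choose $w^k$ as the projection of $\nabla\Psi(y^k)$ onto the ball of radius $\sigma/2$. Then $y^k\perp\one$ for all $k$. With $\Delta=y^{k+1}-y^k$, convexity of $\Phi$ gives
\[
\Psi(y^{k+1})-\Psi(y^k)\ge\nabla\Psi(y^k)^T\Delta-\frac{\|\Delta\|^2}{2\theta}=(w^k)^T\Delta=\frac\sigma2\|\Delta\| .
\]
The sequence enters the ball of radius $\bar r=\sqrt N E_\star(\sigma)+1$. Consequently
$\Psi(y^0)\le\max_{\|y\|\le\bar r}\Psi(y)-\frac\sigma2(\|y^0\|-\bar r)$ for all $y^0\perp\one$. Finally, $\Psi(y^0+c\one)=\Psi(y^0)-Nc^2/(2\theta)$. \hfill$\square$

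\begin{theorem}\label{th:lower}
Under Assumptions \ref{as:graph}--\ref{as:sample}, algorithm (\ref{alg}) satisfies, for every $f_0>0$,
\begin{align}
E_2(f_0)\ge\overline E_2(f_0)&\ge\frac{\theta f_0}{2\big(\sqrt\gamma+\sqrt{\theta\beta}\big)^2},\label{low2}\\
E_\infty(f_0)&\ge\frac{\theta f_0}{144\,(8\gamma+\theta\beta)} ,\label{lowinf}
\end{align}
with $\gamma$ and $\beta$ as in (\ref{gamma}) and (\ref{reg}). Furthermore:
\begin{enumerate}
\item If $\mathcal G$ is regular and bipartite and all the $\phi_{ij}$ coincide, then (\ref{low2}) holds with $\lambda_2/\lambda_N$ in place of $\gamma$.
\item If $A=0$ and the couplings are time-invariant, then all these bounds hold without Assumption \ref{as:sample}, with $\beta=0$ and $\theta=\frac\tau2\lambda_{\max}(B^TPB)$.
\end{enumerate}
\end{theorem}

\textbf{Proof}: Let $y\perp\one$ be a unit vector, and apply Lemma \ref{lem:maxmin} with $w=y$. Fix $c>1+\beta/\delta$. For $\sigma>0$ we have $\|m_\sigma\|+\beta\|u_\sigma\|<c\sigma$, so Lemma \ref{lem:orbit} gives $w^Tu_\sigma\le E_2(c\sigma)$. This also holds at $\sigma=0$, where $u_0=0$. Taking $H(\sigma)=E_2(c\sigma)$ and $\bar\sigma=f_0/c$ in (\ref{work}) yields
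\[
\overline E_2(f_0)\ge\frac{f_0}{2c\,(W(y)/\theta+\delta)} .
\]
Let $W(y)\to\gamma$ and $c\to1+\beta/\delta$. Since
$\inf_{\delta>0}(1+\beta/\delta)(\gamma/\theta+\delta)=(\sqrt{\gamma/\theta}+\sqrt\beta)^2$,
this proves (\ref{low2}). The same argument with $y^TLy/\lambda_N$ in place of $W(y)$ proves statement 1).

For (\ref{lowinf}) we use the dyadic truncation method of Maz'ya \cite{Mazya}. Fix $\gamma'>\gamma$ and $\delta>\beta$. Choose a unit vector $u\perp\one$ dominated by some $\eta$ with $\Ex\|\eta\|^2\le\gamma'$. Subtract a median from the entries of $u$ to obtain $z$, so that $\|z\|\ge1$. With $\rho_i=2(\Ex\eta_i^2)^{1/2}$, we have $\sum_i\rho_i^2\le4\gamma'$ and $|z_i-z_j|\le\max\{\rho_i,\rho_j\}$ on every edge.

For each integer $l$ and each sign, consider the monotone function and the set
\[
\Pi(t)=\min\{\max\{\pm t-2^l,0\},\,2^l\},\qquad S_\Pi=\{i:\ \pm z_i\ge2^{l+1}\}.
\]
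Summed over all these functions, $\sum_\Pi|\Pi(t)-\Pi(t')|^2\le|t-t'|^2$. Let $\Pi z$ be the vector with entries $\Pi(z_i)$, and apply (\ref{cover}) to it with the radii $\max_\pm|\Pi(z_i\pm\rho_i)-\Pi(z_i)|$. This gives
\[
\sum_\Pi W(\Pi z)\le2\sum_i\rho_i^2\le8\gamma'\|z\|^2,\qquad \sum_\Pi\|\Pi z\|^2\le\|z\|^2 .
\]
Summing a geometric series for each $i$ gives $\sum_\Pi4^l|S_\Pi|>\|z\|^2/12$. Hence there is a $\Pi$ for which $S=S_\Pi$ and $y=2^{-l}\Pi z$ satisfy
\begin{equation}\label{level}
W(y)/\theta+\delta\|y\|^2<12\,(8\gamma'/\theta+\delta)\,|S| .
\end{equation}
In particular, $S$ is nonempty. The vector $y$ equals one on $S$ and, by the choice of the median, vanishes on a set $Z$ with $|Z|\ge N/2\ge|S|$.

Let $w$ equal $1$ on $S$, $-|S|/|Z|$ on $Z$, and zero elsewhere. Then $w\perp\one$, $\|w\|_\infty=1$, $\sum_i|w_i|=2|S|$ and $w^Ty=|S|$. By Lemma \ref{lem:maxmin}, $\|m_\sigma\|_\infty+\beta\|u_\sigma\|_\infty<3\sigma$ for $\sigma>0$. Lemma \ref{lem:orbit} therefore allows $H\equiv2|S|E_\infty(f_0)$ and $\bar\sigma=f_0/3$ in (\ref{work}). Together with (\ref{level}), this gives $E_\infty(f_0)\ge f_0/[144(8\gamma'/\theta+\delta)]$. Letting $\gamma'\to\gamma$ and $\delta\to\beta$ proves (\ref{lowinf}).

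For statement 2), either Assumption \ref{as:sample} holds, or by Lemma \ref{lem:growth} the errors are infinite for every $\sigma>0$. \hfill$\square$

\begin{remark}
For scalar integrators on a path, the theorem gives errors of order at least $\tau f_0N^2$ in both norms. This applies to (\ref{layer}) whenever $c_1\tau\lambda_N<2$, and to every other boundary layer satisfying the assumptions. The order $N^2$ is the one found in \cite{OT} for the convergence time, but neither differentiability nor convergence to consensus is required here. On the other hand, \cite{OT} allows updates that are not edge-based or monotone, so neither result contains the other. The continuous-time theorem of \cite{Zhao} is not contradicted.
\end{remark}

\section{Sampled tracking with linear couplings and with memory}

We now compare Theorem \ref{th:lower} with two classical linear schemes. The first uses the best constant gain of Xiao and Boyd \cite{XB}. The second is the second-order diffusion of Muthukrishnan, Ghosh and Schultz \cite{MGS}; accelerated tracking algorithms are reviewed in \cite{Kia}. The schemes are not new, and we only estimate their errors in the sense of (\ref{err}).

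\begin{theorem}\label{th:upper}
Under Assumption \ref{as:graph}, let $\alpha$ be weights with $\kappa_\alpha<\infty$.
\begin{enumerate}
\item Suppose that $B^TPB=c_0I$, as is the case when $p=1$. Scale the weights so that $c_0\tau[\lambda_2(L_\alpha)+\lambda_N(L_\alpha)]=2$, and put $\Lambda=c_0\tau(\kappa_\alpha+1)/2$. There is a constant $c\ge0$, depending only on $A,B,Q$ and equal to zero if $A=0$, such that the couplings $\phi^k_{ij}(y)=\alpha_{ij}y$ give
\begin{equation}\label{up}
E_2(\sigma)\le\frac{\Lambda\sigma}{1-c\Lambda}\qquad\text{whenever }c\Lambda<1 .
\end{equation}
\item For scalar integrators and $\kappa_\alpha>1$, scale the weights so that $\tau\lambda_N(L_\alpha)=1$, and put $\chi=1-\kappa_\alpha^{-1/2}$. Then the algorithm
\begin{equation}\label{mem}
\dot s_i(t)=-q_i^k,\qquad q_i^k=\chi^2q_i^{k-1}+\sum_{j\in\mathcal N_i}\alpha_{ij}(x_i(t_k)-x_j(t_k)),
\end{equation}
with $x_i=s_i+r_i$ and with $s_i$, $q_i$ initially zero, satisfies $E_2(\sigma)\le3\tau\sqrt{\kappa_\alpha}\,\sigma$.
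\end{enumerate}
\end{theorem}

\textbf{Proof}: Let $z=(I\otimes C)\xi$ and $w=c_0^{-1}(I\otimes CA)\xi$. In case 1),
\[
\dot z=c_0\big[(M\otimes I)F+w-(L_\alpha\otimes I)z(t_k)\big].
\]
On the complement of $\one$, the norm of $I-c_0tL_\alpha$ is at most $1-c_0t/\Lambda$ for $0\le t\le\tau$, because equality holds at both endpoints and the norm is convex in $t$. Therefore
\begin{equation}\label{step}
\|z(t_k+t)\|\le\Big(1-\frac{c_0t}\Lambda\Big)\|z(t_k)\|+c_0t\Big(\sigma+\sup_{[t_k,t_k+t]}\|w\|\Big).
\end{equation}
Write $\xi_i=\zeta_i+Bz_i/c_0$, so that $B^TP\zeta_i=0$. By (\ref{are}),
\[
\frac{d}{dt}\zeta_i^TP\zeta_i=2\zeta_i^TPA\xi_i=-\zeta_i^TQ\zeta_i+\frac2{c_0}\zeta_i^TPABz_i .
\]
Summing over $i$ shows that the linear system from $z$ to $w$ is input-to-output stable, with a gain $c$ that depends only on $A,B,Q$. That is, $\|w(t)\|$ is at most a constant fixed by the initial state plus $c\sup_{t'\le t}\|z(t')\|$, and $\limsup\|w\|\le c\limsup\|z\|$. If $A=0$, then $w=0$. When $c\Lambda<1$, inequality (\ref{step}) first shows that $z$ is bounded, and then that $\limsup\|z\|\le\Lambda(\sigma+c\limsup\|z\|)$. This proves (\ref{up}).

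In case 2), $\sum_iq_i^k=0$, so again $\xi=Mx$. Consider a nonzero eigenvalue $\lambda\in[(1-\chi)^2,1]$ of $\tau L_\alpha$, and define $\omega\in[0,\pi/2)$ by $2\chi\cos\omega=1+\chi^2-\lambda$. In this mode, the transfer function from the mean input over a sampling interval to the sampled error is
\[
\frac{\tau(\mathsf z-\chi^2)}{\mathsf z^2-2\chi\cos\omega\,\mathsf z+\chi^2}
=\tau\sum_{l\ge0}\chi^l(U_l-\chi U_{l-1})\,\mathsf z^{-l-1},\qquad U_l=\frac{\sin(l+1)\omega}{\sin\omega},
\]
with $U_l=l+1$ if $\omega=0$. We have $|U_l-U_{l-1}|\le1/\cos(\omega/2)\le\sqrt2$ and $|U_{l-1}|\le l$, uniformly over the modes. The ultimate error at the sampling instants is thus at most
\[
\tau\sigma\sum_{l\ge0}\chi^l\big[\sqrt2+(1-\chi)l\big]\le(1+\sqrt2)\,\tau\sqrt{\kappa_\alpha}\,\sigma .
\]
Between samples, $\xi$ differs from its linear interpolant by at most $\tau\sigma/2$, which gives the stated bound. \hfill$\square$

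Combining the two theorems with Lemma \ref{lem:graph} shows how much can be gained from the choice of nonlinearity.

\begin{corollary}\label{cor}
Consider scalar integrators under Assumption \ref{as:graph}, and take infima over all time-invariant, continuous, odd and nondecreasing couplings. Then
\[
\frac{\tau\kappa f_0}{64\ln(2d)}\le\frac{\tau f_0}{4\gamma}\le\inf E_2(f_0)\le\frac{\tau(\kappa+1)f_0}2 .
\]
If $\mathcal G$ is bipartite and $\lambda_2(L_\alpha)$ is simple for some optimal weights, or if $\mathcal G$ is a path, then
\begin{equation}\label{sharp}
\frac{\tau\kappa f_0}4\le\inf\overline E_2(f_0)\le\frac{\tau(\kappa+1)f_0}4 .
\end{equation}
A linear coupling satisfies both upper bounds.
\end{corollary}

\begin{remark}
On a path the two sides of (\ref{sharp}) have ratio $\sec^2\frac\pi{2N}$, so $\inf\overline E_2(f_0)\sim\tau f_0N^2/\pi^2$. In particular, the constant in the bound (\ref{low2}) on $\overline E_2$ cannot be increased. For general single-input dynamics, $\theta=c_0\tau/2+O(\tau^2)$. On a fixed graph, the bounds (\ref{low2}) and (\ref{up}) therefore have the same ratios as in Corollary \ref{cor} in the limit $\tau\to0$, for couplings that satisfy Assumptions \ref{as:coupling} and \ref{as:sample}.
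\end{remark}

\begin{remark}
On a path, (\ref{mem}) gives $E_2(f_0)\le2\tau f_0N$ from the same measurements. The quadratic growth is thus not forced by the information available to the agents.
\end{remark}

\section{An example}

Theorem \ref{th:lower} is a worst-case statement, and the orbits in its proof need not be stable. For the algorithm of \cite{Zhao}, the following closed-form example shows that a biased oscillation can also be attracting.

Consider scalar integrators on a ring with $N$ even, using (\ref{layer}) with $0<2\tau c_1<1$. Let $\bar v=\tau c_2/(1-2\tau c_1)$, and let $u\perp\one$ satisfy $|u_i-u_j|<2\bar v$ on every edge. Under the constant input $F=c_1Lu$, substitution shows that
\begin{equation}\label{ex}
x_i(t_k)=u_i+(-1)^{i+k}\bar v
\end{equation}
is an orbit of the limiting coupling $c_1y+c_2\,\mathrm{sgn}\,y$. Every signum term alternates and so has mean zero. The center $u$ is exactly the error that the linear term would leave by itself.

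Near (\ref{ex}) the edge differences are bounded away from zero. Under (\ref{layer}), the deviation of $\xi$ from (\ref{ex}) is therefore multiplied at each step by $I-\tau c_1L$, up to an additive term $O(e^{-\varphi t_k})$. This matrix is a contraction on the complement of $\one$. Hence $\xi$ converges to (\ref{ex}) if it is close enough at a late enough instant.

Take $N=20$, $\tau=0.02$ and $f_i=\cos(2\pi i/N)$, so that $\|F\|_\infty=1$ and $\lambda_2\approx0.0979$. The smallest gains allowed by Algorithm 1 of \cite{Zhao} are $c_1=1/(2\lambda_2)\approx5.11$ and $c_2=19$. Then $u=2F$, $\bar v\approx0.478$ and $|u_i-u_j|<0.63<2\bar v$. By Remark \ref{rem:start}, a nonempty open set of states at $t=0$ leads to (\ref{ex}), whose peak error is about $2.48$. Deleting the nonlinear term would reduce the error to $2$, and the linear coupling of Theorem \ref{th:upper} with equal weights reduces it to about $0.42$. Over all time-invariant couplings that satisfy Assumption \ref{as:coupling} and are common to the edges of this ring, the two theorems give
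\[
0.204\,f_0\le\inf\overline E_2(f_0)\le0.210\,f_0 .
\]

\section{Conclusions}

This note has bounded the worst-case ultimate error of sampled average tracking with memoryless, continuous, odd and monotone edge couplings. For scalar integrators with time-invariant couplings in the Euclidean norm, a linear coupling is optimal up to a factor logarithmic in the maximum degree, and on long paths it is asymptotically optimal for the error averaged over the input bound. Under Assumption \ref{as:sample}, the lower bound also covers general linear dynamics and shrinking boundary layers. We do not know whether the logarithmic factor, or the factor two for a single input bound, can be removed. Nonmonotone couplings, gains that do not converge, and the adaptive algorithm of \cite{Zhao}, whose gains are a form of memory, are not covered.

\end{document}
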